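# Strong Convergence of a Multilevel Prediction-Correction Hybrid Steepest-Descent Method under Monotonicity on the Constraint Set with a Known Modulus

Claude

*Autonomous unpublished manuscript*

**Abstract.** H. W. Xu proved strong convergence of the prediction-correction and relaxed hybrid steepest-descent method (PRH method) for a variational inequality over the fixed point set $K$ of a nonexpansive mapping $T$ of a Hilbert space. His proof needs the operator $F$ to be Lipschitz and strongly monotone on the whole range of $T$. We give a multilevel PRH method that needs no monotonicity outside $K$, no Lipschitz condition on $F$, and no error bound for $T$. We assume that $F$ is continuous at the points of $K$ and bounded on bounded subsets of $K$. If $F$ is strongly monotone on $K$ with a known constant, the iterates converge strongly to the solution. If $F$ is merely monotone on $K$, a solution exists, and a modulus of convergence for the Tikhonov path is supplied, they converge strongly to the solution nearest to the initial point. We also show that the original method can diverge when strong monotonicity holds only on $K$. If the constant is unknown, then in $\ell^2$ no deterministic method using finite-precision values of $T$ is always strongly convergent to the solution.

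## 1. Introduction

Throughout, $H$ is a real Hilbert space, $T:H\to H$ is nonexpansive, and $K=\operatorname{Fix}(T)\ne\emptyset$. For an operator $F:H\to H$, the problem $\mathrm{VI}(F,K)$ asks for a point $x^*$ with

$$x^*\in K,\qquad \langle F(x^*),y-x^*\rangle\ge0\quad\forall y\in K. \tag{1}$$

Its solution set $S$ consists of the fixed points of $P_K(I-\mu F)$, where $\mu>0$ and $P_K$ is the metric projection. Consider the inequalities

$$\|F(x)-F(y)\|\le\kappa\|x-y\|,\qquad \langle F(x)-F(y),x-y\rangle\ge\eta\|x-y\|^2, \tag{2}$$

with $\kappa,\eta>0$. If they hold for $x,y\in K$, then $P_K(I-\mu F)$ is a contraction of $K$ for small $\mu$. Thus the projection method needs no assumption outside $K$.

When only $T$ can be evaluated, one uses Yamada's hybrid steepest-descent method [2]. Its parameter conditions were relaxed by Xu and Kim [3], and three-step versions were studied in [4, 5]. The PRH method was introduced in [6], and H. W. Xu [1, Theorem 13] proved its strong convergence without restricting the variation of the step sizes.

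These methods evaluate $F$ at infeasible points. Although [1] states (2) only on $K$, its proof uses (2) on $T(H)$, which is Yamada's hypothesis. The difference is substantial. For example, a quadratic objective under the constraint $Ax=0$ may be positive definite on $\ker A$ and indefinite on $H$. We show that the theorem of [1] fails if (2) is assumed only on $K$.

The closest result known to us that localizes the monotonicity is due to Cegielski, Gibali, Reich, and Zalas [7], following Fukushima [8]. It is finite-dimensional, and it assumes strong monotonicity on a neighborhood of $K$ and a coercivity condition at infinity. The Hilbert space version [9] returns to a Lipschitz, strongly monotone operator. Díaz Millán [10] evaluates the operator at feasible points, using a Slater point and an oracle for the Minty gap. For merely monotone operators, convergence of the iterates is usually obtained from global monotonicity together with an error bound or an Attouch–Czarnecki condition for the mapping that describes $K$; see [11–13].

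In this paper, we prove strong convergence for every nonexpansive $T$ with monotonicity assumed on $K$ alone (Theorem 14). The operator must be continuous at the points of $K$ and bounded on bounded subsets of $K$, and $S$ must be nonempty. The method is given a modulus that does not depend on which mapping $T$ describes $K$. In the strongly monotone case, this amounts to knowing $\eta$ (Corollary 15).

The method couples several PRH sequences and adds a correction by projections onto balls. A modification is unavoidable. For linear $T$ and our parameter conditions, the original method handles all Lipschitz operators that are strongly monotone on $K$ exactly when $I-T$ has closed range (Theorem 17). Knowledge of $\eta$ is also unavoidable for deterministic finite-precision methods in $\ell^2$ (Theorem 18).

Several ingredients are classical. Each level is an averaged iteration of Halpern's type [14, 15]; see [16] for the link between such iterations and hybrid steepest descent. Together, the levels imitate the iterative regularization of Bakushinskii and Polyak [17] and Bruck [18]. The correction is inspired by Lepskii's principle [19] and by the truncation proof that uniform limits preserve Baire class one.

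Section 2 collects the lemmas. Section 3 presents the method and proves its convergence. Section 4 contains the examples that show the limits of the result, and Section 5 gives our conclusions.

## 2. Preliminaries

The set $K$ is closed and convex. We write $N_K(y)$ for its normal cone at $y$.

**Lemma 1** (see [20]).

1. *For $x,y\in H$ and $t\in[0,1]$,*
$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2.$$
2. *If $B$ is nonempty, closed, and convex, then $P_B$ is nonexpansive. A point $p\in B$ equals $P_Bu$ if and only if $\langle u-p,y-p\rangle\le0$ for all $y\in B$.*
3. *If $y_k\rightharpoonup y$ and $\|y_k-Ty_k\|\to0$, then $y\in K$.*

**Lemma 2.** *Suppose that $t_n\in[0,1]$ and $a_{n+1}\le(1-t_n)a_n+t_nb$ for all large $n$, and that $\sum t_n=\infty$. Then $\limsup a_n\le b$.*

This follows by iterating $(a_{n+1}-b)_+\le(1-t_n)(a_n-b)_+$.

**Lemma 3.** *Let $u\in H$, $p=P_Ku$, and $\zeta>0$. There is $C>0$ such that*

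$$\langle u-p,y-p\rangle\le\tfrac14\|y-p\|^2+\zeta+C\|y-Ty\|^2\quad\forall y\in H.$$

*Proof.* Otherwise, for each integer $k\ge1$, some $y_k$ violates the inequality with $C=k$. Then $\|y_k-p\|\le4\|u-p\|$, and consequently $\|y_k-Ty_k\|\to0$. A weak cluster point $y$ of $\{y_k\}$ lies in $K$ and satisfies $\langle u-p,y-p\rangle\ge\zeta$. This contradicts Lemma 1(2). □

Fix $a\in H$, which will be the initial point of the new method.

**Lemma 4** (see [21], or [22, Theorem 3] with [20, Chapter 23]). *Let the restriction of $F$ to $K$ be continuous and monotone.*

1. *If $F$ is strongly monotone on $K$, then $S$ is a singleton.*
2. *For each $\varepsilon>0$, there is a unique $z_\varepsilon\in K$ with*
$$\langle F(z_\varepsilon)+\varepsilon(z_\varepsilon-a),y-z_\varepsilon\rangle\ge0\quad\forall y\in K. \tag{3}$$
3. *If $S\neq\emptyset$, then $S$ is closed and convex, and $z_\varepsilon\to x^*:=P_Sa$ strongly as $\varepsilon\downarrow0$.*

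For the rest of this section, assume the hypotheses of Lemma 4 and $S\ne\emptyset$. Monotonicity gives $\langle F(z_\varepsilon),z_\varepsilon-x^*\rangle\ge0$. Taking $y=x^*$ in (3), we obtain

$$\langle z_\varepsilon-a,x^*-z_\varepsilon\rangle\ge0,\qquad\text{and hence}\qquad\|z_\varepsilon-a\|\le\|x^*-a\|. \tag{4}$$

Adding the inequalities (3) for $\varepsilon$ and $\varepsilon'$, each tested at the other solution, gives

$$\varepsilon'\|z_{\varepsilon'}-z_\varepsilon\|^2\le(\varepsilon-\varepsilon')\langle z_\varepsilon-a,z_{\varepsilon'}-z_\varepsilon\rangle.$$

Therefore

$$\|z_{\varepsilon/(1+\delta)}-z_\varepsilon\|\le\delta\|z_\varepsilon-a\|\quad\forall\delta\ge0. \tag{5}$$

**Definition 5.** A *modulus* for $(F,K,a)$ is a continuous function $\psi:[0,1]\times[0,\infty)\to[0,\infty)$, nondecreasing in its second variable, such that $\psi(0,\cdot)=0$ and

$$\|z_\varepsilon-x^*\|\le\psi(\varepsilon,\|z_\varepsilon-a\|),\qquad0<\varepsilon\le1.$$

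This definition involves neither $T$ nor the values of $F$ outside $K$.

**Lemma 6.** *A modulus always exists. In the following cases it can be given explicitly.*

1. *If $F$ is $\eta$-strongly monotone on $K$, one can take $\psi(\varepsilon,b)=\varepsilon b/\eta$.*
2. *Suppose that $\operatorname{dist}(y,S)\le\omega(\|v\|)$ whenever $y\in K$ and $v\in F(y)+N_K(y)$, where $\omega$ is continuous and nondecreasing with $\omega(0)=0$. Then one can take $\psi(\varepsilon,b)=\sqrt{\omega(\varepsilon b)\,(b+\omega(\varepsilon b))}$.*

*Proof.* By (4), (5), and Lemma 4(3), the function $\varepsilon\mapsto\|z_\varepsilon-x^*\|$, extended by $0$ at $0$, is continuous. It is therefore a modulus.

Write $z=z_\varepsilon$ and $b=\|z-a\|$. In case 1, (1) and (3) give

$$\eta\|z-x^*\|^2\le\langle F(z),z-x^*\rangle\le\varepsilon b\|z-x^*\|.$$

In case 2, we have $\varepsilon(a-z)\in F(z)+N_K(z)$, so $\Delta:=\operatorname{dist}(z,S)\le\omega(\varepsilon b)$. Moreover, $\|a-x^*\|\le b+\Delta$. By (4) and Lemma 1(2),

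$$\|z-x^*\|^2\le\langle a-x^*,z-x^*\rangle\le\langle a-x^*,z-P_Sz\rangle\le(b+\Delta)\Delta.\qquad\square$$

## 3. Convergence Theorem

We begin with the original method. The step sizes $s_{n,1},s_{n,2},s_{n,3}$ below are the products $\gamma\lambda''_{n+1},\rho\lambda'_{n+1},t\lambda_{n+1}$ of [1].

**Algorithm 7** (PRH method [1, 6]). Let $\alpha_n,\beta_n,\gamma_n,\theta_n\in[0,1]$ and $s_{n,i}>0$. For an operator $G:H\to H$ and a point $x$, define $W_n[G]x=x^+$ by

$$\begin{aligned}
\bar x&=\gamma_nx+(1-\gamma_n)(I-s_{n,1}G)Tx,\\
\tilde x&=\beta_nx+(1-\beta_n)(I-s_{n,2}G)T\bar x,\\
\hat x&=\theta_n\bar x+(1-\theta_n)\tilde x,\\
x^+&=\alpha_n\bar x+(1-\alpha_n)(I-s_{n,3}G)T\hat x.
\end{aligned} \tag{6}$$

The PRH sequence is $x_{n+1}=W_n[F]x_n$.

**Condition 8.** The parameters satisfy

1. $0<\liminf\alpha_n\le\limsup\alpha_n<1$, $\ \liminf\beta_n>0$, and $\liminf\gamma_n>0$;
2. $s_{n,i}\to0$ for $i=1,2,3$, and $\sum_ns_{n,3}=\infty$.

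This is weaker than Condition 12 of [1], which also requires $\beta_n\to1$, $\gamma_n\to1$, and $\lambda_n\ge\max\{\lambda_n',\lambda_n''\}$.

**Proposition 9.** *Assume Condition 8, and let $p\in K$ and $L,\nu>0$. Let $G_n:H\to H$ satisfy $\|G_n(y)\|\le L(1+\|y-p\|)$ on $T(H)$. Suppose that for every $\zeta>0$ there is $C>0$ such that, for all large $n$,*

$$\langle G_n(y),y-p\rangle\ge\nu\|y-p\|^2-\zeta-C\|y-Ty\|^2\quad\forall y\in T(H). \tag{7}$$

*Then every sequence $x_{n+1}=W_n[G_n]x_n$ converges strongly to $p$. This remains true if the three occurrences of $G_n$ in (6) are replaced by three operators satisfying these bounds.*

*Proof.* By translation, assume $p=0$. Fix $\zeta>0$. There is $c>0$ such that, for large $n$, inequality (7) holds, the numbers $\alpha_n,1-\alpha_n,\beta_n,\gamma_n$ are at least $c$, and $s:=\max_is_{n,i}\le1$. We drop the index $n$ and put

$$R=\|x\|,\quad d=\|x-Tx\|,\quad(X_1,X_2,X_3)=(x,\bar x,\hat x),$$
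$$Y_i=TX_i,\quad Z_i=Y_i-s_iG(Y_i),\quad E_i=\|Z_i\|^2-\|Y_i\|^2.$$

The constants $C_1,C_2,C_3$ below depend only on $L,\nu,C$.

*Step 1. The descent terms.* Each $X_i$ is a convex combination of $x$ and the $Z_j$ with $j<i$. Also,

$$\|Y_i-x\|\le\|X_i-x\|+d,\qquad\|Z_i-x\|\le(1+L)\|Y_i-x\|+sL(1+R).$$

Applying these for $i=1,2,3$ in turn, and using $d\le2R$, we get

$$\|Y_i-x\|\le C_1\bigl(d+s(1+R)\bigr),\qquad\|G(Y_i)\|\le C_1(1+R). \tag{8}$$

Now $E_i=-2s_i\langle G(Y_i),Y_i\rangle+s_i^2\|G(Y_i)\|^2$. Furthermore,

$$\|Y_i\|^2\ge R^2/2-\|Y_i-x\|^2,\qquad\|Y_i-TY_i\|\le d+2\|Y_i-x\|.$$

Hence (7) and (8) give

$$E_i\le s_i\bigl[-\nu R^2+2\zeta+C_2d^2+C_2s(1+R^2)\bigr]. \tag{9}$$

*Step 2. The gain from averaging.* Put

$$q=(1-\theta)(1-\beta),\qquad A=(1-\gamma)\bigl(E_1-\gamma\|x-Z_1\|^2\bigr).$$

Since $\|Z_i\|^2\le\|X_i\|^2+E_i$, Lemma 1(1) yields

$$\begin{aligned}
\|\bar x\|^2&\le R^2+A,\\
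\|\hat x\|^2&\le R^2+\theta A+q\bigl(A+E_2-\beta\|x-Z_2\|^2\bigr),\\
\|x^+\|^2&\le\alpha\|\bar x\|^2+(1-\alpha)(\|\hat x\|^2+E_3)-\alpha(1-\alpha)\|\bar x-Z_3\|^2.
\end{aligned}$$

Let $h=\alpha+(1-\alpha)(\theta+q)\in[c,1]$, and define

$$\pi_1=h(1-\gamma),\qquad\pi_2=(1-\alpha)q,\qquad\pi_3=1-\alpha,$$
$$D=\bigl((1-\gamma)\|x-Z_1\|^2+q\|x-Z_2\|^2+\|\bar x-Z_3\|^2\bigr)^{1/2}.$$

The three inequalities combine to give

$$\|x^+\|^2\le R^2+\sum_i\pi_iE_i-c^2D^2. \tag{10}$$

We have $\|\bar x-x\|\le D$. Since $\hat x-x=\theta(\bar x-x)+q(Z_2-x)$, we also have $\|\hat x-x\|\le2D$. Thus

$$d\le\|x-\bar x\|+\|\bar x-Z_3\|+\|Z_3-Y_3\|+\|T\hat x-Tx\|\le4D+C_1s(1+R). \tag{11}$$

*Step 3. Convergence.* Put $\sigma=\sum_i\pi_is_i$, so that $cs_3\le\sigma\le3s$. By (9)–(11),

$$\|x^+\|^2\le R^2-c^2D^2+\sigma\bigl[-\nu R^2+2\zeta+C_3D^2+C_3s(1+R^2)\bigr].$$

For large $n$, we have $C_3\sigma\le c^2$ and $C_3s\le\min\{\nu/2,\zeta\}$. Therefore

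$$\|x_{n+1}\|^2\le(1-\nu\sigma_n/2)\|x_n\|^2+3\zeta\sigma_n.$$

Lemma 2 gives $\limsup\|x_n\|^2\le6\zeta/\nu$, and $\zeta$ was arbitrary. The bounds on $G$ were used separately at $Y_1,Y_2,Y_3$, which proves the last assertion too. □

We write $I-u$ for the operator $y\mapsto y-u$, and call $u$ its *anchor*.

**Corollary 10.** *Assume Condition 8.*

1. *If $u_n\to u$ strongly, then every sequence $x_{n+1}=W_n[I-u_n]x_n$ converges strongly to $P_Ku$. The three stages may use different anchors, each tending to $u$.*
2. *If (2) holds on $T(H)$, then Algorithm 7 converges strongly to the solution of (1).*

*Proof.* Let $p=P_Ku$. By Lemma 3 and Young's inequality,

$$\begin{aligned}
\langle y-u_n,y-p\rangle&=\|y-p\|^2-\langle u-p,y-p\rangle-\langle u_n-u,y-p\rangle\\
&\ge\tfrac12\|y-p\|^2-\zeta-\|u_n-u\|^2-C\|y-Ty\|^2.
\end{aligned}$$

So Proposition 9 proves part 1.

For part 2, let $p$ be the solution and put $u=p-F(p)/\eta$. Then $p=P_Ku$, and $\langle F(y),y-p\rangle\ge\eta\langle y-u,y-p\rangle$ on $T(H)$. The same estimate gives (7), and the Lipschitz condition gives the growth bound. □

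Part 2 recovers [1, Theorem 13] under weaker parameter conditions. We now pass to weaker assumptions on the operator.

**Condition 11.** The operator $F:H\to H$ is continuous at every point of $K$, monotone on $K$, and bounded on bounded subsets of $K$. The set $S$ is nonempty, and a modulus $\psi$ for $(F,K,a)$ is given.

The new method maintains a list $\mathbf v=(v_0,v_1,\dots)$ of points of $H$, called *levels*. To any such list we attach anchors $u_m(\mathbf v)$ and radii $r_m(\mathbf v)$. Start with

$$u_0=a,\qquad\varepsilon_0=1,\qquad\rho_0=1+\|F(v_0)+v_0-a\|,$$

and for $m\ge0$ set

$$\begin{aligned}
g_m&=F(v_m)+\varepsilon_m(v_m-a),& b_m&=\|v_m-a\|+\rho_m,\\
\mu_m&=\frac{\varepsilon_m\rho_m^2}{\|g_m\|^2+2\varepsilon_m^2\rho_m^2},&\delta_m&=\frac{\mu_m\varepsilon_m\rho_m}{4b_m},\\
\varepsilon_{m+1}&=\frac{\varepsilon_m}{1+\delta_m},&\rho_{m+1}&=\frac{\rho_m}{1+\delta_m},\\
u_{m+1}&=v_m-\mu_mg_m,& r_m&=\rho_m+\psi(\varepsilon_m,b_m).
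\end{aligned} \tag{12}$$

All denominators are positive. The anchor $u_m$ depends only on $v_0,\dots,v_{m-1}$, and the radius $r_m$ only on $v_0,\dots,v_m$. Under Condition 11, both are continuous at every tuple of points of $K$.

**Algorithm 12** (multilevel PRH method). Choose a sequence $\{i_n\}$ of nonnegative integers that takes each such value infinitely often, and put $M_n=\max_{j\le n}i_j$. Start with $x_0=a$ and $v_m^0=a$ for all $m$. Iteration $n$ has two parts.

*Prediction.* Let $m=i_n$, and let $k$ be the number of indices $j<n$ with $i_j=m$. Set

$$v_m^{n+1}=W_k\bigl[I-u_m(\mathbf v^n)\bigr]v_m^n,\qquad v_j^{n+1}=v_j^n\quad(j\ne m). \tag{13}$$

*Correction.* Let $B_j^n$ be the closed ball with center $v_j^n$ and radius $r_j(\mathbf v^n)$. Choose any $w_n\in H$, and set

$$x_{n+1}=P_{B_0^n}P_{B_1^n}\cdots P_{B_{M_n}^n}w_n. \tag{14}$$

**Remark 13.** With $w_n=W_n[F]x_n$, this is Algorithm 7 followed by a safeguard. Convergence comes from the safeguard, so the cheaper choice $w_n=x_n$ is also allowed. An iteration then needs three values of $T$, one new value of $F$, and $O(M_n+1)$ vector operations.

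Only the levels $0,\dots,M_n$ are stored. If $i_n$ is the exponent of $2$ in $n+1$, then $M_n=\lfloor\log_2(n+1)\rfloor$. Other choices make $M_n$ grow arbitrarily slowly.

The order in (14) matters. The newest balls may be far from the solution, so they are applied first.

**Theorem 14.** *Assume Conditions 8 and 11. Then the sequence $\{x_n\}$ of Algorithm 12 converges strongly to $x^*=P_Sa$, the solution of $\mathrm{VI}(F,K)$ nearest to $a$.*

*Proof.* Since $u_m$ depends only on the preceding levels, the equations

$$y_m=P_Ku_m(\mathbf y),\qquad m\ge0,$$

define recursively a list $\mathbf y$ of points of $K$. This list is used only in the proof. In Steps 1 and 2, all quantities in (12) are evaluated at $\mathbf y$.

*Step 1. For every $m$,*

$$\|y_m-z_{\varepsilon_m}\|\le\rho_m\qquad\text{and}\qquad\|y_m-x^*\|\le r_m. \tag{15}$$

Both $y_m$ and $z_{\varepsilon_m}$ belong to $K$. Monotonicity on $K$ and (3) therefore give

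$$\langle g_m,y_m-z_{\varepsilon_m}\rangle\ge\varepsilon_m\|y_m-z_{\varepsilon_m}\|^2. \tag{16}$$

In particular, $\|y_0-z_1\|\le\|g_0\|<\rho_0$.

Suppose the first inequality of (15) holds for $m$. Then $\|z_{\varepsilon_m}-a\|\le b_m$, so Definition 5 gives the second inequality for $m$. By (12), we have $2\mu_m\varepsilon_m\le1$ and $\mu_m\|g_m\|^2\le\varepsilon_m\rho_m^2$. Since $P_K$ is nonexpansive, (16) yields

$$\begin{aligned}
\|y_{m+1}-z_{\varepsilon_m}\|^2&\le(1-2\mu_m\varepsilon_m)\|y_m-z_{\varepsilon_m}\|^2+\mu_m^2\|g_m\|^2\\
&\le(1-\mu_m\varepsilon_m)\rho_m^2.
\end{aligned}$$

Also $\delta_m\le\mu_m\varepsilon_m/4$, because $\rho_m\le b_m$. Using (5), we obtain

$$\begin{aligned}
\|y_{m+1}-z_{\varepsilon_{m+1}}\|&\le(1-\mu_m\varepsilon_m/2)\rho_m+\delta_mb_m\\
&=(1-\mu_m\varepsilon_m/4)\rho_m\le(1-\delta_m)\rho_m\le\rho_{m+1}.
\end{aligned}$$

This completes the induction.

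*Step 2. We have $r_m(\mathbf y)\to0$.*

The sequence $\{\varepsilon_m\}$ decreases, and $\rho_m=\rho_0\varepsilon_m$. By (4) and (15),

$$\|y_m-a\|\le\rho_0+\|x^*-a\|.$$

So $\{y_m\}$ is a bounded sequence in $K$, and hence $\{g_m\}$ and $\{b_m\}$ are bounded.

If $\inf\varepsilon_m>0$, then (12) gives $\inf\mu_m>0$ and $\inf\delta_m>0$. This contradicts $\varepsilon_{m+1}=\varepsilon_m/(1+\delta_m)$. Thus $\varepsilon_m\to0$, and

$$r_m\le\rho_0\varepsilon_m+\psi\bigl(\varepsilon_m,\sup\nolimits_jb_j\bigr)\to0.$$

*Step 3. For each fixed $m$, we have $v_m^n\to y_m$ and $r_m(\mathbf v^n)\to r_m(\mathbf y)$.*

We use induction on $m$. Suppose $v_j^n\to y_j$ for all $j<m$, an empty assumption when $m=0$. These limits lie in $K$, so $u_m(\mathbf v^n)\to u_m(\mathbf y)$.

Let $n_0<n_1<\cdots$ be the indices with $i_n=m$. Level $m$ changes only at these indices, and

$$v_m^{n_{k+1}}=W_k\bigl[I-u_m(\mathbf v^{n_k})\bigr]v_m^{n_k}.$$

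Corollary 10(1) gives $v_m^n\to P_Ku_m(\mathbf y)=y_m$. Convergence of the radius follows by continuity.

*Step 4. For each fixed $j$, we have $\operatorname{dist}(x^*,B_j^n)\to0$.*

Indeed, by Step 3 and (15),

$$\operatorname{dist}(x^*,B_j^n)=\bigl(\|v_j^n-x^*\|-r_j(\mathbf v^n)\bigr)_+\longrightarrow\bigl(\|y_j-x^*\|-r_j(\mathbf y)\bigr)_+=0.$$

*Step 5. We have $x_n\to x^*$.*

For any closed ball $B$ and any $w\in H$,

$$\|P_Bw-x^*\|\le\|P_Bw-P_Bx^*\|+\|P_Bx^*-x^*\|\le\|w-x^*\|+\operatorname{dist}(x^*,B). \tag{17}$$

Fix $m$, and take $n$ so large that $M_n\ge m$. The point $P_{B_m^n}\cdots P_{B_{M_n}^n}w_n$ lies in $B_m^n$. Its distance from $x^*$ is therefore at most $2r_m(\mathbf v^n)+\operatorname{dist}(x^*,B_m^n)$. Applying (17) to the remaining $m$ projections gives

$$\|x_{n+1}-x^*\|\le2r_m(\mathbf v^n)+\sum_{j=0}^m\operatorname{dist}(x^*,B_j^n).$$

By Steps 3 and 4, $\limsup_n\|x_n-x^*\|\le2r_m(\mathbf y)$. Letting $m\to\infty$ and using Step 2 finishes the proof. □

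Lemmas 4(1) and 6(1) give the following special case.

**Corollary 15.** *Let $F$ be continuous at the points of $K$, bounded on bounded subsets of $K$, and $\eta$-strongly monotone on $K$. Under Condition 8, Algorithm 12 with $\psi(\varepsilon,b)=\varepsilon b/\eta$ converges strongly to the unique solution of $\mathrm{VI}(F,K)$. This applies in particular to every continuous $F$ that satisfies (2) on $K$.*

In the same way, Lemma 6(2) covers monotone problems with a known error bound on $K$, whose solutions need not be unique.

**Remark 16.** Exact values of $T$ are not needed. In the $k$th update of a level, suppose that the value of $T$ at stage $i$ has an error $e$ with $\|e\|\le s_{k,i}^2$. This has the same effect as moving the anchor of that stage by $(1-s_{k,i})e/s_{k,i}$, which tends to zero. Corollary 10(1) still applies in Step 3, so Theorem 14 remains valid.

## 4. Test Examples

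We analyze two families of problems exactly. The first shows why Algorithm 7 has to be modified, and the second why Algorithm 12 has to be given a modulus.

### Test Example 1: the unmodified method

Let $\mathcal F$ be the class of operators that are Lipschitz on $H$ and strongly monotone on $K$. If $T$ is linear, then $2P_K-I$ belongs to $\mathcal F$. It satisfies (2) on $K$ with $\kappa=\eta=1$, and the corresponding solution is $0$.

**Theorem 17.**

1. *Assume Condition 8, and suppose that $\operatorname{dist}(y,K)\le\ell\|y-Ty\|$ on $H$ for some $\ell>0$. Then Algorithm 7 converges strongly to the solution for every $F\in\mathcal F$ and every $x_0$.*
2. *Assume Condition 8. Let $T$ be linear, and suppose that the range of $I-T$ is not closed. For $F=2P_K-I$, the sequence of Algorithm 7 is unbounded for every $x_0$ in a dense $G_\delta$ subset of $H$.*
3. *Let $T$ be as in part 2, with $K\ne\{0\}$. For any prescribed relaxation parameters in $[0,1]$ and positive step sizes, there are $c\in[1,2]$ and $x_0$ such that Algorithm 7 does not converge to the solution for $F=c(2P_K-I)$.*

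*In particular, for linear $T$ and under Condition 8, Algorithm 7 converges strongly to the solution for all $F\in\mathcal F$ and all $x_0$ if and only if $I-T$ has closed range.*

*Proof.* For part 1, let $p$ be the solution and $\kappa$ a Lipschitz constant of $F$ on $H$. Given $y$, put $z=P_Ky$, $\Delta=\|y-z\|$, and $R=\|y-p\|$. Then $R^2/2-\Delta^2\le\|z-p\|^2\le R^2$. Hence, for every $\zeta>0$,

$$\begin{aligned}
\langle F(y),y-p\rangle&=\langle F(z),z-p\rangle+\langle F(z),y-z\rangle+\langle F(y)-F(z),y-p\rangle\\
&\ge\eta(R^2/2-\Delta^2)-\|F(p)\|\Delta-2\kappa R\Delta\\
&\ge\frac\eta4R^2-\zeta-\Bigl(\eta+\frac{4\kappa^2}{\eta}+\frac{\|F(p)\|^2}{4\zeta}\Bigr)\Delta^2.
\end{aligned}$$

Since $\Delta\le\ell\|y-Ty\|$, Proposition 9 applies. For linear $T$, a closed range of $I-T$ gives such an $\ell$ by the open mapping theorem.

For part 2, let $\phi_n(\xi)$ be the scalar multiplier obtained from (6) by putting $T=1$ and $G=-\xi$. It is a polynomial of degree at most three with nonnegative coefficients, and

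$$\phi_n(0)=1,\qquad\phi_n(1)\ge1+(1-\alpha_n)s_{n,3}.$$

Because its range is not closed, $I-T$ is not bounded below on $K^\perp$. Choose unit vectors $f_j\in K^\perp$ with $Tf_j-f_j\to0$. They satisfy $F(f_j)=-f_j$.

The map $\Phi_n:x_0\mapsto x_n$ is a polynomial in the bounded linear operators $T$ and $F$. Therefore $\Phi_nf_j-\prod_{k<n}\phi_k(1)\,f_j\to0$ as $j\to\infty$, and

$$\|\Phi_n\|\ge\prod_{k<n}\phi_k(1). \tag{18}$$

Under Condition 8, the right side tends to infinity. The Banach–Steinhaus theorem proves part 2.

For part 3, note that (18) holds for arbitrary parameters. If $\sum(\phi_k(1)-1)=\infty$, the preceding argument applies with $c=1$. Otherwise, choose $c\in[1,2]$ with $\phi_k(-c)\ne0$ for all $k$, which excludes only countably many values. Since

$$|\phi_k(-c)-1|\le8(\phi_k(1)-1),$$

the product $\prod_k\phi_k(-c)$ converges to a nonzero number. For $x_0\in K\setminus\{0\}$, the iterates $x_n=\prod_{k<n}\phi_k(-c)\,x_0$ do not tend to $0$. □

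Part 2 applies, for instance, to $T=I-A^*A$, where $A$ is a compact linear operator of infinite rank with $\|A\|\le1$. Here $K=\ker A$. Thus the conclusion of [1, Theorem 13] can fail when (2) holds only on $K$, whereas Corollary 15 applies to the same problem.

### Test Example 2: an unknown constant

Let $H=\ell^2$, with standard basis $e_0,e_1,\dots$, and define

$$F(x)=\sum_{k\ge0}2^{-k}\bigl(\langle x,e_k\rangle-1\bigr)e_k. \tag{19}$$

This operator is monotone and $1$-Lipschitz on all of $H$. Let $\mathcal T$ consist of the diagonal operators $Te_k=(1-t_k)e_k$ such that $t_k\in[0,1]$, $t_0=0$, and at most one other $t_k$ vanishes. For each $T\in\mathcal T$, the operator $F$ is strongly monotone on $\operatorname{Fix}(T)$. The solution is $e_0+e_k$ if $t_k=0$ for some $k\ge1$, and is $e_0$ otherwise.

A *finite-precision method* is a deterministic procedure that produces points $x_0,x_1,\dots$ and makes finitely many queries before each output. A query is a pair $(x,\tau)$ with $\tau>0$. An admissible answer is any vector within distance $\tau$ of $Tx$. The procedure may know $F$ completely and perform arbitrary operations, but it learns about $T$ only through queries. It *solves* an instance if its outputs converge strongly to the solution for every sequence of admissible answers.

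By Remark 16, Algorithm 12 with $w_n=x_n$ gives such a method. For a given $\eta>0$, it solves every instance above in which $F$ is $\eta$-strongly monotone on $\operatorname{Fix}(T)$. The next result is proved by the resisting-oracle technique [23], and is similar in spirit to Bakushinskii's theorem on regularization without a known noise level [24].

**Theorem 18.** *For the operator (19), no finite-precision method solves $\mathrm{VI}(F,\operatorname{Fix}(T))$ for all $T\in\mathcal T$.*

*Proof.* Suppose that some method does. We construct one run of it, together with operators $T_j\in\mathcal T$ and indices $1=k_1<k_2<\cdots$. At the start of stage $j$, we require the following:

- The coefficients $t_k$ of $T_j$ vanish exactly for $k\in\{0,k_j\}$, and $t_k=2^{-k}$ for $k>k_j$.
- Every answer already given to a query $(x,\tau)$ is at distance strictly less than $\tau$ from $T_jx$.

These requirements determine $T_1$, with no queries made yet.

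In stage $j$, answer the queries with exact values of $T_j$. Continuing in this way forever would give an admissible run for $T_j$. Hence some new output $x_{n_j}$ satisfies

$$\|x_{n_j}-e_0-e_{k_j}\|<\tfrac14.$$

End the stage at this output.

Obtain $T_{j+1}$ from $T_j$ by exchanging the coefficients $t_{k_j}$ and $t_{k_{j+1}}$, where $k_{j+1}>k_j$. Then $\|T_{j+1}-T_j\|=2^{-k_{j+1}}$. Only finitely many queries have been made, so both requirements hold for stage $j+1$ if $k_{j+1}$ is large enough.

The operators $T_j$ converge in norm to a diagonal operator $T_\infty$. It has $t_0=0$, $t_{k_j}=2^{-k_{j+1}}$ for all $j$, and $t_k=2^{-k}$ for all other $k$. Thus $T_\infty\in\mathcal T$, and its solution is $e_0$. Passing to the limit in the second requirement shows that the whole run is admissible for $T_\infty$. But $\|x_{n_j}-e_0\|>3/4$ for every $j$, a contradiction. □

## 5. Conclusions

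Monotonicity outside the constraint set is not needed to solve a variational inequality over the fixed points of a nonexpansive mapping. Under Conditions 8 and 11, the multilevel PRH method converges strongly in every real Hilbert space, without a Lipschitz condition on $F$ or an error bound for $T$. When $F$ is strongly monotone on $K$, the only quantitative input is the constant $\eta$. The examples show that this input cannot be omitted by deterministic finite-precision methods, and that no prescribed choice of parameters makes the original PRH method work for this whole class.

The price is a slowly growing number of stored levels. We have proved no convergence rate and make no claim about practical speed. How to distribute the updates among the levels efficiently remains to be studied.

## References

[1] H. W. Xu, "The strong convergence of prediction-correction and relaxed hybrid steepest-descent method for variational inequalities," *Abstract and Applied Analysis*, vol. 2013, Article ID 515902, 2013.

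[2] I. Yamada, "The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings," in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, pp. 473–504, North-Holland, 2001.

[3] H. K. Xu and T. H. Kim, "Convergence of hybrid steepest-descent methods for variational inequalities," *Journal of Optimization Theory and Applications*, vol. 119, pp. 185–201, 2003.

[4] X. P. Ding, Y. C. Lin, and J. C. Yao, "Three-step relaxed hybrid steepest-descent methods for variational inequalities," *Applied Mathematics and Mechanics*, vol. 28, pp. 1029–1036, 2007.

[5] Y. Yao, M. A. Noor, R. Chen, and Y.-C. Liou, "Strong convergence of three-step relaxed hybrid steepest-descent methods for variational inequalities," *Applied Mathematics and Computation*, vol. 201, pp. 175–183, 2008.

[6] H. W. Xu, H. Shao, and Q. C. Zhang, "The prediction-correction and relaxed hybrid steepest-descent method for variational inequalities," in *Proceedings of the International Symposium on Education and Computer Science*, vol. 1, pp. 252–256, 2009.

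[7] A. Cegielski, A. Gibali, S. Reich, and R. Zalas, "An algorithm for solving the variational inequality problem over the fixed point set of a quasi-nonexpansive operator in Euclidean space," arXiv:1304.0690, 2013.

[8] M. Fukushima, "A relaxed projection method for variational inequalities," *Mathematical Programming*, vol. 35, pp. 58–70, 1986.

[9] A. Gibali, S. Reich, and R. Zalas, "Outer approximation methods for solving variational inequalities in Hilbert space," arXiv:1702.00812, 2017.

[10] R. Díaz Millán, "A projection-free algorithm for variational inequalities in Hilbert spaces with strong convergence," arXiv:2606.17640, 2026.

[11] H. K. Xu, "Viscosity method for hierarchical fixed point approach to variational inequalities," *Taiwanese Journal of Mathematics*, vol. 14, pp. 463–478, 2010.

[12] S. Qu, J. Peypouquet, and M. Staudigl, "Inertial forward-backward algorithm with exterior penalization and Tikhonov regularization," arXiv:2607.09495, 2026.

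[13] R. I. Boţ, E. Chenchene, and D. A. Hulett, "Regularized extragradient method for structured bilevel optimization in continuous and discrete time," arXiv:2608.29181, 2026.

[14] B. Halpern, "Fixed points of nonexpanding maps," *Bulletin of the American Mathematical Society*, vol. 73, pp. 957–961, 1967.

[15] T. Suzuki, "A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings," *Proceedings of the American Mathematical Society*, vol. 135, pp. 99–106, 2007.

[16] K. Aoyama and Y. Kimura, "A note on the hybrid steepest descent methods," arXiv:1101.0881, 2011.

[17] A. B. Bakushinskii and B. T. Polyak, "On the solution of variational inequalities," *Soviet Mathematics Doklady*, vol. 15, pp. 1705–1710, 1974.

[18] R. E. Bruck, "A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space," *Journal of Mathematical Analysis and Applications*, vol. 48, pp. 114–126, 1974.

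[19] O. V. Lepskii, "On a problem of adaptive estimation in Gaussian white noise," *Theory of Probability and Its Applications*, vol. 35, pp. 454–466, 1990.

[20] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edition, Springer, 2017.

[21] F. E. Browder, "Existence and approximation of solutions of nonlinear variational inequalities," *Proceedings of the National Academy of Sciences USA*, vol. 56, pp. 1080–1086, 1966.

[22] R. T. Rockafellar, "On the maximality of sums of nonlinear monotone operators," *Transactions of the American Mathematical Society*, vol. 149, pp. 75–88, 1970.

[23] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[24] A. B. Bakushinskii, "Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion," *USSR Computational Mathematics and Mathematical Physics*, vol. 24, no. 4, pp. 181–182, 1984.
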